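# An Edge-Following Projection Algorithm for the Combination of G-Variational Inequalities and Its Critical Angle π/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the combination of $G$-variational inequalities for $aA+(1-a)B$ in a Hilbert space endowed with a transitive graph that has all loops and closed convex out-neighborhoods. We ask whether the projection method converges when every step must be an edge of the graph. For $G$-inverse strongly monotone mappings and the usual step sizes, every weak cluster point of a bounded sequence of iterates solves the problem. Neither Property G nor symmetry of the graph is needed. Convergence of the whole sequence has a sharp threshold. If $A$ has a potential along the edges and $B$ is an affine inverse strongly monotone mapping of angle at most $\pi/3$, then every bounded sequence of iterates converges weakly, with residual $O(1/n)$. For every angle in $(\pi/3,\pi/2)$, we construct an affine example in an infinite-dimensional space, with a closed convex edge set, whose iterates are bounded and do not converge weakly, even in the mean. For angles close to $\pi/2$, such an example exists in $\mathbb R^7$. We apply the results to the $G$-minimization problem.

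**Keywords:** combination of $G$-variational inequalities; $G$-inverse strongly monotone mapping; projection method; angle-bounded operator

**MSC:** 47H05; 47J20; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. Let $G=(V(G),E(G))$ be a directed graph with $V(G)=C$. The out-neighborhood of a vertex $x$ is
$$N(x)=\{y\in C:(x,y)\in E(G)\}.$$
A mapping $A:C\to H$ is $G$-$\alpha$-inverse strongly monotone ($\alpha$-GISM), where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
on every edge $(x,y)$. It is $\alpha$-inverse strongly monotone if this holds for all pairs.

The classical variational inequality asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

Graphs were brought into the contraction principle by Jachymski [1], and into the Halpern iteration by Tiammee et al. [2]. The latter used *Property G*: whenever $x_n\rightharpoonup x$ in $C$, some subsequence satisfies $(x_{n_k},x)\in E(G)$. In 2020, Kangtunyakarn [3] introduced the $G$-variational inequality, in which (1) is tested only on $N(x^*)$; see also [4]. In 2025, Kheawborisut and Kangtunyakarn extended it to two mappings.

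**Definition 1** ([5]). Let $A,B:C\to H$ and $M=aA+(1-a)B$. The *combination of $G$-variational inequalities* asks for $x^*\in C$ with
$$\langle Mx^*,y-x^*\rangle\ge0,\qquad\forall y\in N(x^*).\tag{2}$$
Its solution set is written $G\text{-}VI(C,M)$. We allow every $a\in[0,1]$.

To find a solution that is also a fixed point of a $G$-nonexpansive mapping $T$, they used a $G$-contraction $f$ and the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nP_C(I-\lambda M)x_n+\gamma_nTx_n.\tag{3}$$

The graph does not occur in (3), and the fixed points of $P_C(I-\lambda M)$ solve the classical problem for $M$. Moreover, Theorem 1 of [5] assumes that $G$ is symmetric and transitive and has Property G. Then $E(G)$ is an equivalence relation with relatively open classes. Since $C$ is connected, $E(G)=C\times C$.

It is therefore natural to ask what happens when the algorithm itself must follow the edges:
$$x_{n+1}=P_{N(x_n)}\big(x_n-\lambda(aA+(1-a)B)x_n\big),\qquad n\ge0.\tag{4}$$
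If each $N(x)$ is closed and convex and contains $x$, the stationary points of (4) are exactly the solutions of (2). The two projections can behave very differently.

**Example 1.** Let $C=\mathbb R^2$, $N(x)=x+\mathbb R^2_+$ and $M(x^1,x^2)=(x^1+2x^2,\,2x^1+x^2)$. Then $M$ is $\frac15$-GISM but not monotone. The classical problem has the single solution $0$, whereas $G\text{-}VI(C,M)=\{x:Mx\in\mathbb R^2_+\}$. Let $x_0=(1,-1)$ and $\lambda\in(0,\frac25)$. The iterates of $P_C(I-\lambda M)$ are $(1+\lambda)^nx_0$ and diverge. Algorithm (4) gives $x_n=(2-(1-\lambda)^n,-1)$, which tends to the solution $(2,-1)$.

Formula (4) is the projection method for quasi-variational inequalities [6]. Its convergence theory, as in Nesterov and Scrimali [7] and Alizadeh and Jalilzadeh [8], relies on an estimate $\|P_{N(x)}z-P_{N(y)}z\|\le\ell\|x-y\|$ with $\ell<1$. This already fails in Example 1.

Trajectories that respect a preorder go back to Aubin et al. [9], and Akagi and Kimura [10] studied the long-time behavior of an irreversible gradient flow. For gradients of convex functions, convergence can be explained by self-contractedness; see Böhm and Daniilidis [11]. For time-dependent monotone operators, Attouch et al. [12] proved weak convergence in the mean under an integrability condition on the approach to a limit operator. In (4), the sets $N(x_n)$ depend on the iterates and no such condition is imposed.

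In this paper, we study bounded sequences (4) on transitive graphs with loops and closed convex out-neighborhoods. For GISM mappings, all weak cluster points solve (2) (Theorem 1). If $A$ has a potential along the edges and $B$ is affine, inverse strongly monotone and of angle at most $\pi/3$, then the sequence converges weakly (Theorem 2). In infinite dimensions, $\pi/3$ cannot be increased, even when the graph merely forbids two coordinates to decrease (Theorem 3). On the complete graph there is no such threshold, since the projection method converges weakly for every solvable problem with an inverse strongly monotone mapping [13].

## 2. Preliminaries

This section contains the definitions, two lemmas for the convergence proof, and a lemma for constructing sequences that satisfy (4).

**Lemma 1** ([13]). *Let $D\subset H$ be nonempty, closed and convex, and let $z\in H$ and $x\in D$. Then $x=P_Dz$ if and only if $\langle x-z,y-x\rangle\ge0$ for all $y\in D$.*

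**Definition 2.** The graph $G$ is *admissible* if it contains all loops, is transitive, and every $N(x)$ is closed and convex.

**Definition 3.** A mapping $A:C\to H$ is *$G$-potential* if there is $f:C\to\mathbb R$ such that
$$\langle Ax,y-x\rangle\le f(y)-f(x)\le\langle Ay,y-x\rangle,\qquad\forall(x,y)\in E(G).\tag{5}$$

This holds for $A=\nabla f$ if $f$ is convex on each segment $[x,y]$ with $(x,y)\in E(G)$.

**Definition 4.** Let $\theta\in[0,\pi/2)$. A bounded monotone linear operator $L$ on $H$ has *angle at most $\theta$* if
$$|\langle Lx,v\rangle|\le\sec\theta\,\langle Lx,x\rangle^{1/2}\langle Lv,v\rangle^{1/2},\qquad\forall x,v\in H.\tag{6}$$
Its angle is the least such $\theta$. The angle of an affine mapping is that of its linear part.

These are the classical angle-bounded operators. Rotation of the plane through $\theta$ has angle $\theta$. Angle at most $\pi/3$ is equivalent to 3-cyclic monotonicity; see [14,15].

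For a sequence satisfying (4), we write
$$d_n=x_{n+1}-x_n,\qquad r_n=\|d_n\|,\qquad e_n=d_{n+1}-d_n,\qquad\delta_n=r_n^2-r_{n+1}^2,$$
$$u_n=\lambda Mx_n,\qquad\Delta_n=u_{n+1}-u_n,\qquad\nu_n=d_n+u_n,\qquad s_n=-\langle\nu_n,d_n\rangle.$$
Thus $r_n$ is the residual of (2) at $x_n$. The next lemma shows that it does not increase, although the constraint set moves.

**Lemma 2.** *Let $G$ be admissible, let $A$ and $B$ be $\alpha$-GISM and $\beta$-GISM, and let $0<\lambda<2\eta$, where $\eta=\min\{\alpha,\beta\}$. Then $M$ is $\eta$-GISM, $(x_n,x_m)\in E(G)$ for $n\le m$, and $s_n\ge0$. Moreover, there is $K>0$ such that, for all $n$,*
$$\langle\nu_n,y-x_{n+1}\rangle\ge0,\qquad\forall y\in N(x_n),\tag{7}$$
$$0\le\|e_n\|^2+2\langle\Delta_n,d_{n+1}\rangle\le\delta_n-2s_{n+1},\tag{8}$$
$$\|e_n\|^2\le K\delta_n,\qquad0\le\langle\Delta_n,d_n\rangle\le K\delta_n.\tag{9}$$

**Proof.** Convexity of $\|\cdot\|^2$ shows that $M$ is $\eta$-GISM. Transitivity gives the edges $(x_n,x_m)$, and Lemma 1 gives (7). The choice $y=x_n$ gives $s_n\ge0$. The choice $y=x_{n+2}$ gives $\langle\nu_n,d_{n+1}\rangle\ge0$, so
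$$2s_{n+1}\le2\langle\nu_n-\nu_{n+1},d_{n+1}\rangle=\delta_n-\|e_n\|^2-2\langle\Delta_n,d_{n+1}\rangle.$$
Since $\|\Delta_n\|^2\le(\lambda/\eta)\langle\Delta_n,d_n\rangle$, we also have
$$\|e_n\|^2+2\langle\Delta_n,d_{n+1}\rangle\ge\|e_n+\Delta_n\|^2+(2-\lambda/\eta)\langle\Delta_n,d_n\rangle.$$
This proves (8). It also bounds $\langle\Delta_n,d_n\rangle$, $\|\Delta_n\|^2$ and $\|e_n+\Delta_n\|^2$ by constant multiples of $\delta_n$, which proves (9). $\square$

The angle $\pi/3$ enters through the following inequality. Its proof uses the standard factorization of a sectorial operator [16].

**Lemma 3.** *Let $L$ have angle at most $\pi/3$, let $R=((L+L^*)/2)^{1/2}$, and let $H_0$ be the closure of the range of $R$. Suppose that $b\ge0$ and $\langle Lv,v+e\rangle+b\|e\|^2\ge0$ for all $v,e\in H$. Then there is a linear operator $T$ on $H_0$ with $\|T\|\le1$ such that, for all $x,v,e\in H$,*
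$$\langle Lx,x+v\rangle+\langle Lv,v+e\rangle+b\|e\|^2\ge-2\langle T^2Rx,Re\rangle.\tag{10}$$

**Proof.** By (6), $|\langle Lx,v\rangle|\le2\|Rx\|\|Rv\|$. The Riesz theorem therefore gives $T$ on $H_0$ with $\|T\|\le1$ and $\langle Lx,v\rangle=2\langle TRx,Rv\rangle$. The hypothesis says that
$$\|w\|^2+2\langle Tw,Re\rangle+b\|e\|^2\ge0$$
for $w$ in the range of $R$, and hence for all $w\in H_0$. Take $w=Rv+TRx$. Since $\|TRx\|\le\|Rx\|$,
$$\langle Lx,x+v\rangle+\langle Lv,v\rangle\ge\|w\|^2,\qquad\langle Lv,e\rangle=2\langle Tw,Re\rangle-2\langle T^2Rx,Re\rangle.$$
Adding these relations gives (10). $\square$

We now prepare the counterexamples. Regard $\mathbb C$ as a real Hilbert space, and put
$$\Omega=\tfrac{\sqrt3}2,\qquad\omega=-\tfrac12+i\Omega,\qquad h(\tau)=\Omega(1-e^{-\tau})-e^{-\tau/2}\sin\Omega\tau.$$
For $\tau>0$ we have $h(\tau)=e^{-\tau/2}(2\Omega\sinh(\tau/2)-\sin\Omega\tau)>0$, and $h(\tau)\to\Omega$ as $\tau\to\infty$. Hence $\inf_{\tau\ge\tau_0}h(\tau)>0$ for every $\tau_0>0$.

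Given a real Hilbert space $H_1$ and $\gamma\ge0$, define a mapping on $H=\mathbb C\times H_1\times\mathbb R\times\mathbb R^2$ by
$$M_\gamma(X,W,z,q)=((1-i\gamma)X,\,0,\,1,\,0).\tag{11}$$
It is affine and $(1+\gamma^2)^{-1}$-inverse strongly monotone, and its angle is $\arctan\gamma$. On a closed convex set $C\subset H$, consider the graph
$$E(G)=\{(x,x')\in C\times C:\ q'-q\in\mathbb R^2_+\},\tag{12}$$
where $q,q'$ are the last components of $x,x'$. This graph is admissible, and $E(G)$ is closed and convex.

**Lemma 4.** *Let $\{V_\tau\}_{\tau\in\mathbb R}$ be a one-parameter group of linear isometries of $H_1$, and let $w(\tau)=V_\tau w_0$ be of class $C^2$. Put $\rho(\tau)=\langle w_0,w(\tau)\rangle$, $\sigma=\|w'(0)\|^2=-\rho''(0)$, and*
$$\Psi(\tau)=\gamma h(\tau)-\tfrac12|e^{\omega\tau}-1|^2-\rho'(\tau)-\sigma(1-e^{-\tau}).\tag{13}$$
*Suppose that $\sigma>1$ and that $\inf_{\tau\ge\tau_0}\Psi(\tau)>0$ for every $\tau_0>0$. Then, for each $\lambda>0$, there are a bounded closed convex set $C\subset H$ and a sequence $\{x_n\}_{n\ge n_0}$ in $C$ that satisfies (4) for $M=M_\gamma$ on the graph (12) and has $H_1$-component $w(\log n)$.*

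**Proof.** Define, for $t\ge1$,
$$X(t)=\lambda^{-1/2}t^\omega,\qquad W(t)=w(\log t),\qquad Y=(X,W),\qquad U=(\lambda(1-i\gamma)X,\,W').$$

**Step 1.** We show that, for $m\ge n\ge1$,
$$\int_n^m\langle U(n)-U(t),Y'(t)\rangle\,dt=\frac1n\Psi\Big(\log\frac mn\Big).\tag{14}$$
We have
$$X(nt)=n^\omega X(t),\qquad W(nt)=V_{\log n}W(t),\qquad|n^\omega|^2=1/n.\tag{15}$$
Thus it suffices to integrate over $[1,e^\tau]$ with $n=1$. Put $Z=t^\omega$, so that $\langle iZ,Z'\rangle=\Omega t^{-2}$. The first component contributes
$$\int_1^{e^\tau}\langle(1-i\gamma)(1-Z),Z'\rangle\,dt=-\tfrac12|e^{\omega\tau}-1|^2+\gamma h(\tau).$$
Since $\langle w'(0),w(\tau)\rangle=-\rho'(\tau)$, $\rho'(0)=0$ and $\|W'(t)\|^2=\sigma t^{-2}$, the second contributes $-\rho'(\tau)-\sigma(1-e^{-\tau})$. This proves (14).

**Step 2.** We discretize the curve. Put
$$\dot Y_n=Y(n+1)-Y(n),\qquad U_n=\dot Y_n+(\lambda(1-i\gamma)X(n),0),\qquad\zeta_n=-\lambda^{-1}\big(\langle U_n,\dot Y_n\rangle+n^{-7/2}\big).$$
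Then $\zeta_n=O(n^{-2})$, so we may define
$$\bar x_n=\Big(Y(n),-\sum_{k\ge n}\zeta_k\Big),\qquad\bar\nu_n=(U_n,\zeta_n+\lambda).$$
We claim that, for all large $n$ and all $m\ge n+2$,
$$\langle\bar\nu_n,\bar x_n-\bar x_{n+1}\rangle\ge n^{-4},\qquad\langle\bar\nu_n,\bar x_m-\bar x_{n+1}\rangle\ge n^{-4}.\tag{16}$$
The first inner product equals $n^{-7/2}-\zeta_n^2$, so the first inequality holds. The second inner product equals
$$\Phi_{n,m}=\sum_{k=n+1}^{m-1}\big(\langle U_n-U_k,\dot Y_k\rangle+\zeta_n\zeta_k-k^{-7/2}\big).$$

Let $n\to\infty$ with $k>n$ and $k/n\to1$. By (15) and the $C^2$ regularity,
$$\dot Y_k=\Big(n^{\omega-1}(X'(1)+o(1)),\ n^{-1}V_{\log n}(W'(1)+o(1))\Big),$$
$$U_k-U_n=(k-n)\Big(n^{\omega-1}(\lambda(1-i\gamma)X'(1)+o(1)),\ n^{-2}V_{\log n}(W''(1)+o(1))\Big).$$
Here $\lambda|X'(1)|^2=1$ and $\langle W''(1),W'(1)\rangle=-\sigma$. The $k$th summand is therefore $(k-n)n^{-3}(\sigma-1+o(1))$. Hence there is $c>0$ such that $\Phi_{n,m}\ge\frac12(\sigma-1)n^{-3}$ for large $n$ and $n+2\le m\le(1+c)n$.

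For larger $m$, we compare with (14). For $t\in[k,k+1]$,
$$U_k-U(t)=(O(k^{-3/2}),O(k^{-2})),\qquad Y'(t)=(O(k^{-3/2}),O(k^{-1})).$$
Thus $\langle U_k,\dot Y_k\rangle=\int_k^{k+1}\langle U,Y'\rangle\,dt+O(k^{-3})$. Since $Y(m)-Y(n+1)=(O(n^{-1/2}),O(1))$, replacing $U_n$ by $U(n)$ in $\langle U_n,Y(m)-Y(n+1)\rangle$ costs $O(n^{-2})$. The part of (14) over $[n,n+1]$ and the sum of the terms $\zeta_n\zeta_k-k^{-7/2}$ are also $O(n^{-2})$. Consequently,
$$\Phi_{n,m}=n^{-1}\Psi(\log(m/n))+O(n^{-2})$$
uniformly in $m$. The hypothesis on $\Psi$ now gives (16) for $m>(1+c)n$.

**Step 3.** We add the last two coordinates. Let $\chi_n=(1,0)$ for even $n$ and $\chi_n=(0,1)$ for odd $n$. Put
$$b_n=2^{-n^2},\qquad x_n=\Big(\bar x_n,\sum_{k=1}^{n-1}b_k\chi_k\Big),\qquad C=\overline{\operatorname{conv}}\{x_n:n\ge1\}.$$
The set $C$ is bounded, and $\nu_n=x_{n+1}-x_n+\lambda M_\gamma x_n=(\bar\nu_n,b_n\chi_n)$. Choose $K_0>0$ with $|\langle\nu_n,x_m-x_{n+1}\rangle|\le K_0$ for all $m,n$. Let $\mu_n\in H$ have last component $K_0\chi_{n+1}/b_{n-1}$ and all other components zero.

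We have $\chi_{n-1}=\chi_{n+1}\perp\chi_n$ and $\sum_{k>n}b_k\le2b_{n+1}$. Together with (16), this gives, for large $n$,
$$\langle\nu_n-\mu_n,x_m-x_{n+1}\rangle\ge\begin{cases}-K_0+K_0,&m<n,\\ n^{-4}-b_n^2,&m=n,\\ 0,&m=n+1,\\ n^{-4}-2K_02^{-4n},&m\ge n+2.\end{cases}$$
All four bounds are nonnegative for $n\ge n_0$, if $n_0$ is large enough. Hence $\langle\nu_n-\mu_n,y-x_{n+1}\rangle\ge0$ for every $y\in C$.

If $y\in N(x_n)$, then also $\langle\mu_n,y-x_{n+1}\rangle=\langle\mu_n,y-x_n\rangle\ge0$, so $\langle\nu_n,y-x_{n+1}\rangle\ge0$. Since $x_{n+1}\in N(x_n)$, Lemma 1 gives (4). $\square$

## 3. Main Results

We first identify the cluster points of (4). The boundedness assumption holds, in particular, when $N(x_0)$ is bounded.

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G$ be an admissible graph on $C$. Let $A,B:C\to H$ be $\alpha$-GISM and $\beta$-GISM, let $a\in[0,1]$, and let $0<\lambda<2\min\{\alpha,\beta\}$. Suppose that the sequence $\{x_n\}$ generated by (4) is bounded. Then $r_n=O(n^{-1/2})$, the sequence $\{Mx_n\}$ converges strongly, and every weak cluster point of $\{x_n\}$ belongs to $G\text{-}VI(C,M)$.*

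**Proof.** Let $D$ be the diameter of $\{x_n\}$.

**Step 1.** We estimate $r_n$, which is nonincreasing by (8). The identity
$$x_{m+j}-x_m=jd_m+\sum_{l=0}^{j-1}(j-1-l)e_{m+l}$$
and (9) give
$$jr_m\le D+j^{3/2}\big(K(r_m^2-r_{m+j}^2)\big)^{1/2}.$$
For $1\le j\le n$, the interval $[n,2n]$ contains at least $n/(2j)$ consecutive blocks $[m,m+j]$. One of them has $r_m^2-r_{m+j}^2\le2jr_n^2/n$. Therefore
$$r_{2n}\le D/j+j(2K/n)^{1/2}r_n.$$
For large $n$, the choice $j=\lfloor(n/(8K))^{1/2}\rfloor$ gives $\sqrt{2n}\,r_{2n}\le2^{-1/2}\sqrt n\,r_n+O(1)$. Thus $\sqrt n\,r_n$ is bounded along the powers of two, and hence for all $n$.

**Step 2.** We identify the cluster points. Put $N_\infty=\bigcap_nN(x_n)$. The sequence $\{u_n\}$ is bounded, because $\|Mx_n-Mx_0\|\le D/\eta$. By (7), each $y\in N_\infty$ satisfies
$$\langle u_n,x_n-y\rangle\le r_n(\|y-x_{n+1}\|+\|u_n\|)\to0.\tag{17}$$
Let $x_{n_k}\rightharpoonup p$. Each $N(x_n)$ is weakly closed and contains a tail of the sequence, so $p\in N_\infty$. Hence
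$$\eta\|Mx_n-Mp\|^2\le\langle Mx_n,x_n-p\rangle-\langle Mp,x_n-p\rangle.\tag{18}$$
By (17) and (18), $Mx_{n_k}\to Mp$. Passing to the limit in (17) gives $\langle Mp,y-p\rangle\ge0$ for all $y\in N_\infty$. Transitivity gives $N(p)\subset N_\infty$, so $p\in G\text{-}VI(C,M)$.

If $p'$ is another weak cluster point, then (18) along a subsequence tending weakly to $p'$ gives
$$\eta\|Mp'-Mp\|^2\le\langle Mp'-Mp,p'-p\rangle\le0.$$
Thus $Mp'=Mp$, and the whole sequence $\{Mx_n\}$ converges. $\square$

The sequence in Theorem 1 need not be Fejér monotone with respect to its cluster points. We use instead a weighted energy estimate, modeled on the regularizing estimate for gradient flows [17].

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $A$ is $G$-potential. Suppose also that $B$ is the restriction of an affine $\beta$-inverse strongly monotone mapping on $H$ of angle at most $\theta<\pi/2$. Then:*

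*(i) $r_n=O(1/n)$;*

*(ii) if $\theta\le\pi/3$, then $\{x_n\}$ converges weakly to a point of $G\text{-}VI(C,aA+(1-a)B)$.*

**Proof.** Fix a weak cluster point $p_0$. Let $L$ be the linear part of $\lambda(1-a)B$, and let $R=((L+L^*)/2)^{1/2}$. Put
$$Fx=\lambda aAx+\lambda(1-a)Bp_0,\qquad X_n=x_n-p_0,\qquad\xi_n=RX_n,\qquad y_n=Rd_n.$$
Then $u_n=Fx_n+LX_n$, and $F$ satisfies (5) with some function $\varphi$. Write $\varphi_n=\varphi(x_n)$ and
$$g_n=\varphi_{n+1}-\varphi_n-\langle Fx_n,d_n\rangle.$$
By (5) and (9),
$$g_n\ge0,\qquad g_n+\|y_n\|^2\le\langle\Delta_n,d_n\rangle\le K\delta_n.\tag{19}$$
The proof has five steps.

**Step 1.** We prove (i). Let $m=n+j$ with $j\ge2$. By Lemma 2,
$$\langle\nu_n,x_m-x_{n+1}\rangle+\sum_{k=n+1}^{m-1}s_k\ge0.$$
Expanding this inequality gives
$$\sum_{k=n+1}^{m-1}r_k^2\le Dr_n+\sum_{k=n}^{m-1}\langle u_n-u_k,d_k\rangle.$$
By (5) on the edge $(x_n,x_m)$, and by (6),
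$$\sum_{k=n}^{m-1}\langle Fx_n-Fx_k,d_k\rangle\le\sum_{k=n}^{m-1}g_k,\qquad\sum_{k=n}^{m-1}\langle L(x_n-x_k),d_k\rangle\le\sec\theta\Big(\sum_{k=n}^{m-1}\|y_k\|\Big)^2.$$
The Cauchy–Schwarz inequality and (19) now give
$$(j-1)r_m^2\le Dr_n+jK\sec\theta\,(r_n^2-r_m^2).$$
Multiply by $2/j$ and use $2Dr_n/j\le\frac12r_n^2+2D^2/j^2$. We obtain
$$r_m^2\le\kappa r_n^2+\frac{2D^2}{j^2},\qquad\kappa=\frac{2K\sec\theta+1/2}{2K\sec\theta+1}<1.$$
Choose $\varepsilon\in(0,1)$ with $\kappa'=\kappa(1-\varepsilon)^{-2}<1$. For large $m$, take $j=\lfloor\varepsilon m\rfloor$ and $n=m-j$. Then $m^2r_m^2\le\kappa'n^2r_n^2+O(1)$, and (i) follows by induction.

**Step 2.** We collect some summability estimates. By (i), $\sum_{k=n}^{2n-1}\delta_k=O(n^{-2})$. Apply (19) and the Cauchy–Schwarz inequality on dyadic blocks to get
$$\sum_kk\delta_k<\infty,\qquad\sum_{k\ge n}\|y_k\|=O(n^{-1/2}).$$
Since $\xi_{n+1}-\xi_n=y_n$, the sequence $\{\xi_n\}$ converges strongly. Its limit is $0$, because $p_0$ is a weak cluster point. Using (19) and $2s_{k+1}\le\delta_k$, we obtain
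$$\|\xi_n\|=O(n^{-1/2}),\qquad\sum_{k\ge n}\|\xi_k\|\|y_k\|=O(1/n),\qquad\sum_kk\big(g_k+s_k+\|y_k\|^2\big)<\infty.\tag{20}$$
The definitions give
$$\varphi_{n+1}-\varphi_n=-r_n^2-\langle LX_n,d_n\rangle+g_n-s_n.\tag{21}$$
By (i), (6) and (20), $\varphi_n$ has a finite limit $\varphi_\infty$, and $\varphi_\infty-\varphi_n=O(1/n)$.

**Step 3.** We associate a nonnegative series with each weak cluster point $p$. Put
$$t_n(p)=\langle\nu_n,p-x_{n+1}\rangle+\big[\varphi_\infty-\varphi_n-\langle Fx_n,p-x_n\rangle\big].$$
The first term is nonnegative by (7). The bracket is nonnegative by (5) on $(x_n,x_m)$, after passing to a subsequence with $x_m\rightharpoonup p$.

Since $\xi_n\to0$, we have $R(p-p_0)=0$. Thus (6) gives $\langle LX_n,x_n-p\rangle=\|\xi_n\|^2$, and so
$$0\le t_n(p)=\langle d_n,p-x_n\rangle+\varphi_\infty-\varphi_n-\|\xi_n\|^2+s_n.\tag{22}$$
The partial sums of the first term on the right are bounded, because
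$$2\langle d_n,p-x_n\rangle=\|x_n-p\|^2-\|x_{n+1}-p\|^2+r_n^2.$$
Summation by parts, (20) and (21) give
$$\sum_{n=1}^m(\varphi_\infty-\varphi_n)=m(\varphi_\infty-\varphi_{m+1})+\sum_{n=1}^mn(\varphi_{n+1}-\varphi_n)=O(1)-\sum_{n=1}^mn\big(r_n^2+\langle LX_n,d_n\rangle\big).$$
Since $r_n^2\ge\sum_{k=n}^m\delta_k$, we also have $\sum_{n=1}^mnr_n^2\ge\frac12\sum_{n=1}^mn^2\delta_n$. Therefore
$$\sum_{n=1}^mt_n(p)\le O(1)-\sum_{n=1}^mQ_n,\qquad Q_n=\langle LX_n,X_n+nd_n\rangle+\tfrac12n^2\delta_n.\tag{23}$$

**Step 4.** We show that $\sum t_n(p)<\infty$ when $\theta\le\pi/3$. With $z=Ax_{n+1}-Ax_n$,
$$\lambda\langle z,d_n+e_n\rangle\ge\lambda\alpha\|z\|^2-\lambda\|z\|\|e_n\|\ge-\frac\lambda{4\alpha}\|e_n\|^2\ge-\tfrac12\|e_n\|^2.$$
Put $b=(1-a)/2$. Since $\Delta_n=\lambda az+Ld_n$, inequality (8) gives
$$\tfrac12\delta_n\ge\langle Ld_n,d_n+e_n\rangle+b\|e_n\|^2.$$
The same computation for the linear part of $B$ gives $\langle Lv,v+e\rangle+b\|e\|^2\ge0$ for all $v,e\in H$. We may therefore apply Lemma 3 to $(X_n,nd_n,ne_n)$, and obtain
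$$Q_n\ge-2n\langle T^2\xi_n,y_{n+1}-y_n\rangle.$$
A second summation by parts gives
$$\sum_{n=1}^mn\langle T^2\xi_n,y_{n+1}-y_n\rangle=(m+1)\langle T^2\xi_{m+1},y_{m+1}\rangle-\langle T^2\xi_1,y_1\rangle-\sum_{n=1}^m\langle T^2(\xi_{n+1}+ny_n),y_{n+1}\rangle.$$
The first term on the right tends to zero, since $\|y_m\|=O(1/m)$ and $\xi_m\to0$. The last series converges absolutely by (20). Hence the partial sums of $Q_n$ are bounded below, and (23) gives $\sum t_n(p)<\infty$.

**Step 5.** We prove (ii). Let $p,p'$ be weak cluster points. By (22),
$$\langle d_n,p-p'\rangle=t_n(p)-t_n(p').$$
By Step 4, $\langle x_n,p-p'\rangle$ converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. Thus $\{x_n\}$ converges weakly, and the limit solves (2) by Theorem 1. $\square$

The next theorem shows that $\pi/3$ is the exact threshold.

**Theorem 3.** *Let $H$ be an infinite-dimensional separable real Hilbert space, and let $\pi/3<\theta<\pi/2$. There is an affine inverse strongly monotone mapping $M$ on $H$, of angle $\theta$, with the following property. For every $\lambda>0$, there are a bounded closed convex set $C$, an admissible graph on $C$ with closed convex edge set, and a starting point for which neither the sequence (4) nor its arithmetic means converge weakly.*

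**Proof.** Let $\gamma=\tan\theta>\sqrt3$. Let $\mathcal L$ be the space of complex square-integrable functions for the measure $\frac3\pi\frac{ds}{1+s^6}$ on $\mathbb R$, regarded as a real Hilbert space. For $\varepsilon>0$, put
$$H_1=\mathcal L\times\mathbb C,\qquad V_\tau(g,\zeta)=(e^{is\tau}g,\,e^{i\tau}\zeta),\qquad w_0=(1,\varepsilon).$$
Identify $H$ with $\mathbb C\times H_1\times\mathbb R\times\mathbb R^2$, and take $M=M_\gamma$. The curve $w$ is of class $C^2$, because the measure has a finite fourth moment.

For $\tau\ge0$, the residues at $s=e^{i\pi/6},\,i,\,e^{5i\pi/6}$ give
$$\rho_1(\tau):=\frac3\pi\int_{\mathbb R}\frac{e^{is\tau}}{1+s^6}\,ds=e^{-\tau}-2\operatorname{Re}(\omega e^{\omega\tau}).$$
Thus $\rho_1''(0)=-1$ and
$$\rho_1'(\tau)=-e^{-\tau}+e^{-\tau/2}(\cos\Omega\tau-\sqrt3\sin\Omega\tau).$$
Since $\frac12|e^{\omega\tau}-1|^2=\frac12(1+e^{-\tau})-e^{-\tau/2}\cos\Omega\tau$, we obtain the identity
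$$\tfrac12|e^{\omega\tau}-1|^2+\rho_1'(\tau)+1-e^{-\tau}=\sqrt3\,h(\tau).$$
Now $\rho=\rho_1+\varepsilon^2\cos\tau$ and $\sigma=1+\varepsilon^2>1$, so (13) becomes
$$\Psi(\tau)=(\gamma-\sqrt3)h(\tau)+\varepsilon^2\psi(\tau),\qquad\psi(\tau)=\sin\tau-1+e^{-\tau}.$$
For $\tau\ge0$,
$$\psi(\tau)\ge\tfrac12\tau^2-\tfrac13\tau^3,\qquad\psi(\tau)\ge-2.\tag{24}$$
In particular, $\psi\ge0$ on $[0,1]$. Choose $\varepsilon$ with $2\varepsilon^2<(\gamma-\sqrt3)\inf_{\tau\ge1}h(\tau)$. Then Lemma 4 applies, and we take $x_{n_0}$ as the starting point.

One complex coordinate of $x_n$ is $\varepsilon e^{i\log n}$, which has no limit. By comparison with an integral, its mean over $n_0\le n\le m$ is $\varepsilon e^{i\log m}/(1+i)+o(1)$, which has no limit either. $\square$

The threshold can be crossed by changing only the weight in the combination.

**Corollary 1.** *In the space used to prove Theorem 3, let $A=M_0$, $B=M_{2\sqrt3}$, $a\in[0,1]$ and $0<\lambda<2/13$. Then every bounded sequence (4), on every admissible graph over every nonempty closed convex set, converges weakly if and only if $a\ge1/2$.*

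**Proof.** The combination is $M_{2\sqrt3(1-a)}$. It is $\frac1{13}$-inverse strongly monotone, and its angle is at most $\pi/3$ exactly when $a\ge1/2$. In that case, apply Theorem 2 with weight zero and with the combination in place of $B$. Otherwise, apply the construction in Theorem 3. $\square$

**Remark 1.**

1. Compared with the treatment of (2) in [5], Theorems 1 and 2 need no Property G, no symmetry or convexity of $E(G)$, and no zero of $M$. They assume an admissible graph and bounded iterates, and they do not include the additional fixed point constraint in (3).
2. Weak convergence in Theorem 2 cannot be replaced by strong convergence. On the complete graph, $A=I-P_{C'}$ and $a=\lambda=1$ give alternating projections between closed convex sets $C$ and $C'$. Hundal [18] showed that these can converge weakly without converging in norm.
3. If $E(G)$ is closed and convex, then it is weakly closed. Any two weak cluster points in Theorem 1 are then joined by edges in both directions. Hence, if $G$ is also antisymmetric, the sequence converges weakly without any angle condition.

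## 4. Application

The $G$-minimization problem of [5] asks for $x^*\in C$ with $f(x^*)\le f(y)$ for all $y\in N(x^*)$. Such a point is called a $G$-minimizer. The following result requires convexity of $f$ only along the edges.

**Theorem 4.** *Let $G$ be an admissible graph on $C$. Let $f:H\to\mathbb R$ be differentiable and convex on every segment $[x,y]$ with $(x,y)\in E(G)$, and let $\nabla f$ be $\alpha$-GISM. Suppose that $x_0\in C$, that $\{y\in N(x_0):f(y)\le f(x_0)\}$ is bounded, and that $0<\lambda<2\alpha$. Then*
$$x_{n+1}=P_{N(x_n)}(x_n-\lambda\nabla f(x_n))$$
*converges weakly to a $G$-minimizer $p$, and $0\le f(x_n)-f(p)=O(1/n)$.*

**Proof.** For $t\in[0,1]$, we have $x_n+td_n\in N(x_n)$, so $\|\nabla f(x_n+td_n)-\nabla f(x_n)\|\le tr_n/\alpha$. Integrating and using $s_n\ge0$ gives
$$f(x_{n+1})\le f(x_n)-\Big(\frac1\lambda-\frac1{2\alpha}\Big)r_n^2.$$
Hence $\{x_n\}$ is bounded. Theorem 2, with $a=1$, $B=0$ and $\beta=\alpha$, gives $r_n=O(1/n)$ and $x_n\rightharpoonup p\in G\text{-}VI(C,\nabla f)$. By (5), $p$ is a $G$-minimizer.

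By (5) and (17),
$$f(x_n)-f(p)\le\langle\nabla f(x_n),x_n-p\rangle=O(1/n).$$
Finally, for $m\ge n$, we have $f(x_n)\ge f(x_m)\ge f(p)+\langle\nabla f(p),x_m-p\rangle$. Letting $m\to\infty$ gives $f(x_n)\ge f(p)$. $\square$

Theorem 4 applies from every starting point to Example 1, where $M$ is the gradient of the nonconvex function $f(x)=\frac12\|x\|^2+2x^1x^2$.

Our last example shows that failure of convergence also occurs in finite dimensions.

**Example 2.** For all sufficiently large $\gamma$ and every $\lambda>0$, there is a compact convex set $C\subset\mathbb R^7$ on which (4), with the mapping (11) and the graph (12), generates a nonconvergent sequence.

**Solution.** Take $H_1=\mathbb C$ and $w(\tau)=\sqrt2e^{i\tau}$. Then $H=\mathbb R^7$, $\sigma=2$, and
$$\Psi(\tau)=\gamma h(\tau)+2\psi(\tau)-\tfrac12|e^{\omega\tau}-1|^2.$$
We have $|e^{\omega\tau}-1|\le\min\{\tau,2\}$. By (24), $\Psi\ge\gamma h$ on $[0,\frac12]$, and $\Psi\ge\gamma h-6$ everywhere. Lemma 4 therefore applies as soon as $\gamma\inf_{\tau\ge1/2}h(\tau)>6$. The resulting sequence has the coordinate $\sqrt2e^{i\log n}$, which has no limit.

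## 5. Conclusions

On transitive graphs with loops and closed convex out-neighborhoods, projecting onto the out-neighborhood gives an algorithm whose stationary points are exactly the solutions of the combination of $G$-variational inequalities. For GISM mappings and the usual step sizes, all weak cluster points of a bounded sequence of iterates are solutions. For the combination of a $G$-potential mapping and an affine inverse strongly monotone mapping, $\pi/3$ is the largest angle that guarantees weak convergence of such sequences in all Hilbert spaces.

Two questions remain open. The sharp example is infinite-dimensional, and the critical angle in a fixed finite dimension is not determined here. The proof of Theorem 2 also uses that $B$ is affine, and we do not know whether it extends to nonlinear 3-cyclically monotone mappings.
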